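\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newtheorem{assump}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sparse Synthesis of Large Clusters in Homogeneous Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cluster synthesis for diffusive networks of $n$ identical output-strictly passive agents. The task is to choose an oriented graph and one controller, common to all edges, so that the outputs converge to $k$ clusters of prescribed sizes at prescribed values. We prove that if each cluster has at least $Ck$ agents, for an absolute constant $C$, this is possible exactly when the required steady-state inputs can sum to zero. A graph with $O(\sqrt{k}\,n)$ edges and a smooth static controller tuned to the target suffice, whereas designs based on symmetry can need order $n^2$ edges. We then fix the controller in advance. For scalar agents and controllers with bi-Lipschitz steady-state maps, the controller's map $\gamma$ satisfying $\gamma(0)\ne0$, we characterize the cluster proportions and values that large graphs can produce to arbitrary accuracy. For analytic $\gamma$ and almost all attainable values, the degree needed for accuracy $\eps$ is $\eps^{-1/\nu+o(1)}$, where $\nu=k$ if $\gamma-\gamma(0)$ is odd and $\nu=2k-1$ otherwise.
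\end{abstract}

\section{Introduction}\label{sec.intro}

Many tasks require a multi-agent system (MAS) to split into groups, with a given number of agents settling at each of several given locations. This is well understood when different parts of the network may be treated differently, for example by pinning \cite{Qin2013} or by inputs that vary between groups \cite{Han2013}. For diffusively coupled passive agents \cite{Burger2014} with a separate controller on each edge, there is an exact criterion. An output can be imposed as a steady state if and only if the inputs that sustain it can sum to zero \cite{SharfMIMO}.

Much less is known for \emph{homogeneous} networks, in which all agents are identical and all edges run the same controller. Sharf and Zelazo \cite{SharfSym} posed the \emph{cluster synthesis problem}: design a graph and a homogeneous controller that produce clusters of prescribed sizes at prescribed values. They solved an instance with five agents and left the general problem for future research.

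Their subsequent work on \emph{cluster assignment} \cite{SharfAssign,SharfFault} prescribes the sizes $r_1,\ldots,r_k$ but not the values. It realizes the clusters as orbits of the automorphism group of the graph. Symmetries and equitable partitions are also the basis of the designs in \cite{Klickstein2018,Gambuzza2021}. Symmetry is expensive, however. By \cite[Thm.~2]{SharfAssign}, a connected graph with these orbit sizes has at least
\begin{equation}\label{eq.lcm}
\min_{\mathcal T\text{ tree on $k$ vertices}}\ \sum_{\{i,j\}\in\mathcal T}\lcm(r_i,r_j)
\end{equation}
edges. For fixed $k$ and pairwise coprime sizes of comparable magnitude, this is quadratic in the number of agents $n$.

In this work we solve the cluster synthesis problem whenever every cluster has at least $Ck$ agents, where $C$ is an absolute constant. For output-strictly passive agents of any output dimension, the zero-sum condition is again necessary and sufficient (Theorem~\ref{thm.exact}). For these targets, a single controller can therefore do everything that edge-by-edge design can do. The graph has $O(\sqrt k\,n)$ edges and depends only on the ordered list of sizes. We also show that some restriction on the sizes is needed.

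This exact solution uses a tuned controller and a few vertices of large degree. We therefore also ask what the graph alone can do, with a given controller and with degrees bounded independently of $n$. For scalar systems with bi-Lipschitz steady-state maps and a controller whose map does not vanish at zero, Theorem~\ref{thm.approx} identifies the targets that can be approximated to every accuracy. For analytic controllers and almost all values, it also determines the exponent in the trade-off between degree and accuracy. Diophantine approximation takes the role that divisibility plays in \eqref{eq.lcm}.

Section~\ref{sec.background} describes the model and the tools we need. Section~\ref{sec.main} contains the main results and examples, and Section~\ref{sec.conclusion} concludes.

\paragraph*{Notations}
An oriented graph $\G=(\V,\EE)$ has no loops and at most one edge between any two vertices. The edge $(v,v')$ goes from $v$ to $v'$, and its column in the incidence matrix $\E$ has $+1$ at $v$ and $-1$ at $v'$. Adjacency ($\sim$), degree and connectivity ignore the orientation. The set of edges with exactly one end in $S\subseteq\V$ is $\partial S$. The Euclidean norm is $|\cdot|$, and ``almost every'' refers to Lebesgue measure.

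\section{Steady States of Networked Systems}\label{sec.background}

\subsection{Diffusively Coupled Networks}
Each vertex $v$ carries a copy of an agent $\Sigma$, with input $u_v\in\R^d$ and output $y_v\in\R^d$. Each edge $e$ carries a copy of a controller $\Pi$, with input $\zeta_e$ and output $\mu_e$. The coupling is
\begin{equation}\label{eq.coupling}
\zeta_{(v,v')}=y_v-y_{v'},\quad
u_v=\sum_{e\text{ into }v}\mu_e-\sum_{e\text{ out of }v}\mu_e .
\end{equation}
In particular $\sum_v u_v=0$. A steady-state pair of a system is the input and output at an equilibrium. We write $\kappa(z)$ for the set of steady-state inputs of $\Sigma$ with output $z$, and $\gamma(\zeta)$ for the set of steady-state outputs of $\Pi$ with input $\zeta$. The following is assumed throughout.

\begin{assump}\label{as.passive}
The agent is output-strictly passive, and the controller is passive, with respect to each of its steady-state pairs. The relations $\kappa$ and $\gamma$ are maximal monotone.
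\end{assump}

For $d=1$, this is the maximal equilibrium-independent passivity setting of \cite{Burger2014,SharfAssign}. As usual, closed-loop solutions are understood to exist for all $t\geq0$ and to have uniformly continuous outputs. Convergence then reduces to the existence of a steady state.

\begin{thm}[{\cite{Burger2014}, \cite[Thm.~1]{SharfMIMO}}]\label{thm.conv}
Let the constant vectors $\mathrm u,\mathrm y,\zeta,\mu$ satisfy \eqref{eq.coupling}. If each agent is output-strictly passive with respect to $(\mathrm u_v,\mathrm y_v)$ and each controller is passive with respect to $(\zeta_e,\mu_e)$, then $y(t)\to\mathrm y$.
\end{thm}

Evaluating the agent's dissipation inequality at a second equilibrium gives
\begin{equation}\label{eq.strict}
(w'-w)^T(z'-z)\ge\sigma_0|z'-z|^2
\end{equation}
for $w\in\kappa(z)$ and $w'\in\kappa(z')$, where $\sigma_0>0$ is the passivity index at $(w,z)$.

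\begin{defn}
A \emph{gradient controller} is a static map $\mu=\nabla\Gamma(\zeta)$, where $\Gamma$ is smooth and its Hessian lies between two positive multiples of the identity.
\end{defn}

A gradient controller is continuous and monotone, so it satisfies Assumption~\ref{as.passive} with zero storage.

\subsection{Degree Sequences, Interpolation, and Approximation}
We need three tools. The first builds oriented bipartite graphs that are regular on one side.

\begin{lem}\label{lem.konig}
Let $X,Y$ be disjoint finite sets with $|Y|=r\ge1$. Let $a,b$ and $\alpha_v,\beta_v$ $(v\in X)$ be nonnegative integers with $\alpha_v+\beta_v\le r$, $\sum\alpha_v=ra$ and $\sum\beta_v=rb$. There is an oriented bipartite graph between $X$ and $Y$ in which each $v\in X$ has $\alpha_v$ outgoing and $\beta_v$ incoming edges, and each vertex of $Y$ has $a$ incoming and $b$ outgoing edges.
\end{lem}

\begin{proof}
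Join each $v\in X$ to three symbols, \emph{out}, \emph{in} and \emph{none}, by $\alpha_v$, $\beta_v$ and $r-\alpha_v-\beta_v$ parallel edges. Split the symbols into $a$, $b$ and $|X|-a-b$ copies, each of degree $r$. By K\H{o}nig's theorem \cite{Bondy1976}, the resulting $r$-regular bipartite multigraph decomposes into $r$ perfect matchings. Index them by $Y$. The symbol matched to $v$ in the matching indexed by $v'$ tells us to add $(v,v')$, to add $(v',v)$, or to add nothing.
\end{proof}

The second tool extends finitely many data points to a controller.

\begin{lem}\label{lem.interp}
Let $\ell\in\R^d$ be a unit vector, let $\zeta_1,\ldots,\zeta_m\in\R^d$ satisfy $\ell^T\zeta_1<\cdots<\ell^T\zeta_m$, and let $\theta_1<\cdots<\theta_m$. For any $\mu_1,\ldots,\mu_m\in\R^d$ and all large $T$, there is a gradient controller with $\nabla^2\Gamma\succeq I/4$ and $\nabla\Gamma(\zeta_i)=\mu_i+T\theta_i\ell$ for all $i$.
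\end{lem}

\begin{proof}
Put $s_i=\ell^T\zeta_i$. Choose a smooth $F:\R\to\R$ with $F'(s_i)=\theta_i$, whose second derivative is a small constant $f>0$ plus nonnegative bump functions. Choose bump functions $\chi_i:\R\to[0,1]$ with disjoint supports and $\chi_i=1$ near $s_i$. With $\xi_i=\mu_i-\zeta_i$ and $R=1+2\max_i|\xi_i|^2$, define
\[
G(\zeta)=\frac{|\zeta|^2}{2}+\sum_i\chi_i(\ell^T\zeta)\,R\sin\frac{\xi_i^T(\zeta-\zeta_i)}{R}.
\]
Then $\nabla G(\zeta_i)=\mu_i$, and $\nabla^2G$ has norm at most some constant $B$. Moreover, $x^T\nabla^2G\,x\ge|x|^2/2$ for $x\perp\ell$. The function $\Gamma(\zeta)=G(\zeta)+TF(\ell^T\zeta)$ has the required gradients and a bounded Hessian. For $x\perp\ell$, its Hessian form at the vector $x+t\ell$ is at least
\[
|x|^2/2-2B|x||t|+(Tf-B)t^2 .
\]
This is at least $(|x|^2+t^2)/4$ once $Tf\ge B+4B^2+1/4$.
\end{proof}

The third tool is the theorem of Kleinbock and Margulis on Diophantine approximation on manifolds.

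\begin{thm}[\cite{KM1998}]\label{thm.KM}
Let $f=(f_1,\ldots,f_m)$ be real-analytic on a connected open set $U\subseteq\R^k$, with $1,f_1,\ldots,f_m$ linearly independent over $\R$. For almost every $z\in U$ and every $\tau>0$, the inequality $|p+\ip{q}{f(z)}|\le\|q\|_\infty^{-m-\tau}$ has finitely many solutions $p\in\Z$, $q\in\Z^m\setminus\{0\}$.
\end{thm}

\section{Cluster Synthesis in MAS}\label{sec.main}

\subsection{Exact Synthesis on Sparse Graphs}
We begin with the problem posed in \cite{SharfSym}.

\begin{prob}\label{prob.exact}
We are given an agent, positive integers $r_1,\ldots,r_k$ with sum $n$, and distinct values $z_1,\ldots,z_k\in\R^d$. Find a connected oriented graph, a partition $\V=V_1\cup\cdots\cup V_k$ with $|V_j|=r_j$, and one controller for all edges, such that $\mathrm y_v=z_j$ $(v\in V_j)$ is a steady-state output and $y(t)\to\mathrm y$ from every initial condition.
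\end{prob}

\begin{thm}\label{thm.exact}
Let $k\ge2$ and $K=8\lceil\sqrt{2k}\,\rceil$, and suppose that $r_j\ge2K^2$ for all $j$. Under Assumption~\ref{as.passive}, the following hold.
\begin{itemize}
\item[i)] Problem~\ref{prob.exact} is solvable if and only if
\begin{equation}\label{eq.cons}
\sum_{j=1}^k r_jw_j=0\quad\text{for some }w_j\in\kappa(z_j).
\end{equation}
\item[ii)] There is a partitioned graph with at most $4Kn$ edges, depending only on $(r_1,\ldots,r_k)$, with the following property. For every agent, and all values that satisfy \eqref{eq.cons} and $\ell^Tz_1<\cdots<\ell^Tz_k$ for some unit vector $\ell$, a gradient controller solves Problem~\ref{prob.exact} on this graph.
\end{itemize}
\end{thm}

There are two difficulties. The $n$ steady-state equations involve only a few values of the controller, and these values must be monotone. For $k\geq3$ we deal with the first by using only $k+2$ kinds of vertices. For the second, we make the graph carry a strictly increasing pattern of edge outputs that cancels at every vertex. Adding a large multiple of this pattern makes any solution monotone. This is analogous to prestressing a tensegrity framework \cite{Connelly1982}.

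\begin{proof}
For necessity, let $w_j$ be the average steady-state input over $V_j$. The values of a maximal monotone relation are convex, so $w_j\in\kappa(z_j)$. Then $\sum_vu_v=0$ gives \eqref{eq.cons}. Any distinct values can be renumbered to be increasing in some direction $\ell$, so it remains to prove ii).

By reversing the numbering and the sign of $\ell$ if needed, assume $r_1\le r_k$. By Theorem~\ref{thm.conv}, it suffices that every vertex of $V_j$ receives the input $w_j$ when the outputs equal the target.

\emph{Two clusters.} Let $k=2$ and $\delta=z_2-z_1$. If $r_1=r_2$, take a cycle that alternates between $V_1$ and $V_2$, orient all edges toward $V_2$, and use $\gamma(\zeta)=\zeta+\delta+w_2/2$.

If $r_1<r_2$, take a star centered in $V_1$, with edges from the rest of $V_1$ to the center and from the center to $V_2$. We need $\gamma(0)=-w_1$ and $\gamma(-\delta)=w_2$. The center then receives $w_1$ by \eqref{eq.cons}. By \eqref{eq.strict} and \eqref{eq.cons} we have $w_2^T\delta>0$, so $b=-w_1-w_2=(r_2/r_1-1)w_2$ satisfies $b^T\delta>0$. The matrix $S=bb^T/(b^T\delta)+I-\delta\delta^T/|\delta|^2$ is positive definite with $S\delta=b$. Hence $\gamma(\zeta)=S\zeta-w_1$ works.

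\emph{The graph for $k\ge3$.} Put $M=K/8$, and note that $K\ge24$. Choose pairs of positive integers $(a_j,b_j)$, $2\le j\le k$, with $(a_2,b_2)=(2,1)$, $(a_k,b_k)=(3,1)$ and
\[
a_2/b_2<a_3/b_3<\cdots<a_k/b_k,\qquad a_j+b_j\le K .
\]
To see that they exist, consider $x(2,1)+x'(3,1)$ for coprime $x,x'\in\{1,\ldots,M\}$. These pairs have distinct ratios in $(2,3)$ and sums at most $7M$. There are at least $M^2(1-\sum_{p\text{ prime}}p^{-2})\ge M^2/2\ge k$ of them.

Divide $V_1$ into $K$ \emph{hubs}, one \emph{remainder} vertex, and $N=r_1-K-1$ \emph{ordinary} vertices. Put $g_j=1$ for $2\le j<k$, and let $g_k$ be the least positive integer with
\begin{equation}\label{eq.g}
3\lfloor g_kr_k/K\rfloor\ge2N+8 .
\end{equation}
Then $g_k\le K$. Write $g_jr_j=Kh_j+\rho_j$ with $0\le\rho_j<K$. Define $f_2=(0,3)$, $f_k=(8,0)$ and $o_k=(2,0)$, and let all other $f_j$ and $o_j$ be $(0,0)$. The edges are as follows.
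\begin{itemize}
\item[I)] There is an edge from every hub to every ordinary vertex.
\item[II)] For $j\ge2$, each vertex of $V_j$ has $g_ja_j$ edges from $V_1$ and $g_jb_j$ edges to $V_1$. At a vertex of $V_1$, the numbers of edges to and from $V_j$ are
\begin{equation}\label{eq.degrees}
\begin{array}{ll}
Ko_j&\text{(ordinary)},\\
\rho_j(a_j,b_j)+Kf_j&\text{(remainder)},\\
h_j(a_j,b_j)-f_j-No_j&\text{(hub)}.
\end{array}
\end{equation}
\end{itemize}

We check that Lemma~\ref{lem.konig} realizes II). The pairs \eqref{eq.degrees} sum over $V_1$ to $g_jr_j(a_j,b_j)$. They are nonnegative by \eqref{eq.g} and because $h_2\ge3$. An ordinary vertex needs at most $2K\le r_j$ neighbors in $V_j$, and the remainder vertex at most $K^2+8K\le r_j$. For $j<k$, a hub needs at most $Kh_j\le r_j$. For $j=k$, the minimality of $g_k$ gives $h_k\le(2N+8)/3+r_k/K+1$, so a hub needs
\[
4h_k-8-2N\le\frac{2N}3+\frac{4r_k}K+7\le\frac{5r_k}6+7\le r_k
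\]
neighbors. Thus the graph exists. Its number of edges is
\[
KN+\sum_{j\ge2}g_jr_j(a_j+b_j)\le4Kn .
\]
The hubs and ordinary vertices lie in one component by I). Every vertex outside $V_1$ has at least three neighbors in $V_1$, so it also lies in this component. The remainder vertex has a neighbor in $V_2$. Hence the graph is connected.

\emph{The controller for $k\ge3$.} At the target, only the values
\[
p_j=\gamma(z_1-z_j),\quad c=\gamma(0),\quad q_j=\gamma(z_j-z_1)
\]
are used. The vertices outside $V_1$, the ordinary vertices and the remainder vertex all receive the correct inputs if
\begin{equation}\label{eq.system}
\begin{aligned}
g_j(a_jp_j-b_jq_j)&=w_j\qquad(2\le j\le k),\\
K(c-2p_k)&=w_1,\\
K(3q_2-8p_k)&=w_1+\textstyle\sum_{j\ge2}\rho_jw_j/g_j .
\end{aligned}
\end{equation}
All hubs receive the same input, and the inputs sum to zero. Thus \eqref{eq.system} and \eqref{eq.cons} imply that each hub receives $w_1$ as well.

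The system \eqref{eq.system} is solvable. Set $p_k=0$ and obtain $c$ and $q_2$ from the last two equations. Since $k\ne2$, each remaining equation still has an unknown of its own. Fix one solution $(p,c,q)$. The scalars
\[
p_j^0=\frac{b_j}{a_j+b_j},\qquad c^0=\frac12,\qquad q_j^0=\frac{a_j}{a_j+b_j}
\]
make every left-hand side of \eqref{eq.system} vanish, as $p_k^0=1/4$ and $q_2^0=2/3$. Therefore
\begin{equation}\label{eq.prestress}
(p_j+Tp_j^0\ell,\ \ c+Tc^0\ell,\ \ q_j+Tq_j^0\ell)
\end{equation}
solves \eqref{eq.system} for every $T$. Finally,
\[
p_k^0<\cdots<p_2^0<c^0<q_2^0<\cdots<q_k^0,
\]
and this is also the order in which $\ell$ ranks the corresponding arguments of $\gamma$. For large $T$, Lemma~\ref{lem.interp} gives a gradient controller with the values \eqref{eq.prestress}.
\end{proof}

Algorithm~\ref{alg} collects the steps for $k\ge3$. Only the last two depend on the agent or on the exact values.

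\begin{algorithm}[h]
\caption{Exact cluster synthesis for $k\ge3$}\label{alg}
{\bf Input:} Sizes $r_j\ge2K^2$, and $z_j,w_j$ satisfying \eqref{eq.cons}.\\
{\bf Output:} A solution of Problem~\ref{prob.exact}.
\begin{algorithmic}[1]
\State Order the clusters along some $\ell$, with $r_1\le r_k$.
\State Compute $a_j,b_j,g_j,h_j,\rho_j$ for $j=2,\ldots,k$.
\State Add an edge from each hub to each ordinary vertex.
\State Realize \eqref{eq.degrees} for each $j$ by Lemma~\ref{lem.konig}.
\State Solve the linear system \eqref{eq.system}.
\State Interpolate \eqref{eq.prestress} for large $T$ by Lemma~\ref{lem.interp}.
\end{algorithmic}
\end{algorithm}

\begin{rem}
The bound \eqref{eq.lcm} does not apply because the clusters need not be orbits. The price is that exact agreement depends on the tuning. For $k\ge3$, the mean-square sensitivity does not grow with $n$. Suppose that each edge output is perturbed by at most $\beta$, and let $\mathrm y'$ be a steady state of the perturbed network. With $\sigma_0$ the least of the $k$ passivity indices, \eqref{eq.coupling}, \eqref{eq.strict} and $\nabla^2\Gamma\succeq I/4$ give
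\[
\sigma_0|\mathrm y'-\mathrm y|^2\le\sum_e\Big(\beta|\zeta_e'-\zeta_e|-\tfrac14|\zeta_e'-\zeta_e|^2\Big)\le|\EE|\beta^2 .
\]
The mean-square error per agent is thus at most $4K\beta^2/\sigma_0$.
\end{rem}

\begin{exam}
Take the agent $\dot x=-x+u$, $y=x$, so that $\kappa(z)=z$. Take the sizes $(10^6-1,\,10^6,\,10^6+1)$ and the values $(-1.000001,\,0,\,0.999999)$, which satisfy \eqref{eq.cons}. By \eqref{eq.lcm}, a symmetric design needs about $2\cdot10^{12}$ edges. Algorithm~\ref{alg} has $K=24$, $g_3=16$, $\rho_2=16$ and $\rho_3=8$, and uses fewer than $9.1\cdot10^7$ edges. Solving \eqref{eq.system} with $p_3=1$ gives the increasing data
\[
(p_3,p_2,c,q_2,q_3)\approx(1,\ 1.330,\ 1.958,\ 2.660,\ 2.938).
\]
\end{exam}

\begin{exam}\label{ex.small}
Condition \eqref{eq.cons} is not sufficient for arbitrary sizes. Take the same agent and three singleton clusters at $(-3,-1,4)$. Suppose that some monotone relation $\gamma$ produces this steady state. For $i<j$, let $F_{ij}$ be the contribution to $u_j$ of the edge between $i$ and $j$, or zero if there is none. With $F_{13}=t$, we have $F_{12}=3-t$ and $F_{23}=4-t$.

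Suppose that an edge spanning a gap $\delta$ has $F>0$. Depending on its orientation, $F\in\gamma(-\delta)$ or $-F\in\gamma(\delta)$. In both cases, monotonicity forces $|\mu|\ge F$ on every edge that spans a shorter gap. The pairs $12$, $23$, $13$ have gaps $2$, $5$, $7$. If $t<3$, then $0<F_{12}<F_{23}$, a contradiction. If $t\ge3$, then $|F_{12}|$ and $|F_{23}|$ are both less than $F_{13}$. Both must then vanish, which is impossible.
\end{exam}

We next show that exact synthesis with single-valued controllers generally requires unbounded degrees. When $\gcd(r_1,\ldots,r_k)=1$, the arithmetic hypothesis below holds for almost every $w$ in the hyperplane $\sum r_jw_j=0$.

\begin{prop}\label{prop.hubs}
Let $d=1$, $k\geq2$, and let $\kappa$ be single-valued. Suppose that the only integer relations among the numbers $w_j=\kappa(z_j)$ are the integer multiples of $r=(r_1,\ldots,r_k)$. Then every solution of Problem~\ref{prob.exact} with single-valued $\gamma$ has maximum degree $\Delta\ge(n/(P+1))^{1/P}$, where $P=k^2-k+1$.
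\end{prop}

\begin{proof}
By \eqref{eq.coupling}, the input of $v$ is an integer combination of the $P$ numbers $\gamma(0)$ and $\gamma(z_i-z_j)$, $i\ne j$. The coefficient vectors $t_v\in\Z^P$ satisfy $|t_v|\le\Delta$ and $\sum_vt_v=0$. Let $\iota_v\in\Z^k$ be the unit vector of the cluster of $v$.

Among the vectors $(t_v,\iota_v)$, choose a basis of their span. The span contains $(0,r)$, so the chosen $t_v$ are linearly dependent. Take a minimal dependent subset, which has at most $P+1$ members. Cramer's rule and Hadamard's inequality give a nontrivial integer relation $\sum\lambda_vt_v=0$ on it with $|\lambda_v|\le\Delta^P$. The vector $r'=\sum\lambda_v\iota_v$ is nonzero by independence of the basis, and $\ip{r'}{w}=\sum\lambda_vu_v=0$. Hence $n\le\|r'\|_1\le(P+1)\Delta^P$.
\end{proof}

\subsection{Synthesis with a Given Controller}
We now allow a small error, and in return fix the controller and bound the degrees.

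\begin{assump}\label{as.lip}
We have $d=1$, and $\kappa,\gamma:\R\to\R$ are functions whose difference quotients all lie in $[\sigma,\Lambda]$, where $0<\sigma\le\Lambda$. Moreover, $\gamma(0)\ne0$.
\end{assump}

If $\gamma(0)=0$, the network reaches consensus \cite{SharfSym}, so the last condition is needed for clustering. Reversing all edges and replacing $\gamma(\zeta)$ by $-\gamma(-\zeta)$ does not change the network, so we may take $\gamma(0)>0$. Define $\delta_*>0$ by $\gamma(-\delta_*)=0$. The map
\[
\Phi(y)=\kappa(y)+\E\gamma(\E^Ty),
\]
with $\kappa$ and $\gamma$ applied entrywise, is the gradient of a strongly convex function. Its unique zero $\mathrm y$ is the steady-state output, and $y(t)\to\mathrm y$ by Theorem~\ref{thm.conv}.

\begin{defn}
A \emph{profile} consists of values $z_1<\cdots<z_k$, $k\ge2$, and proportions $\pi_i>0$ with sum one. A partitioned graph is \emph{$\eps$-accurate} if $|\mathrm y_v-z_i|\le\eps$ for all $i$ and all $v\in V_i$. Let $D(\eps)$ be the least $D$ with the following property: for all large $n$, and all sizes with sum $n$ and $|r_i-\pi_in|\le1$, there is a connected $\eps$-accurate oriented graph with $|V_i|=r_i$ and maximum degree at most $D$. If there is no such $D$, put $D(\eps)=\infty$.
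\end{defn}

\begin{thm}\label{thm.approx}
Let Assumptions~\ref{as.passive} and \ref{as.lip} hold.
\begin{itemize}
\item[i)] A profile has $D(\eps)<\infty$ for every $\eps>0$ if and only if
\begin{equation}\label{eq.attain}
\sum_i\pi_i\kappa(z_i)=0,\qquad\max_i(z_{i+1}-z_i)\le\delta_* .
\end{equation}
\item[ii)] Let $\gamma$ be real-analytic. Put $\nu=k$ if $\gamma-\gamma(0)$ is odd, and $\nu=2k-1$ otherwise. For almost every $z\in\R^k$, every profile with values $z$ that satisfies \eqref{eq.attain} has
\[
D(\eps)=\eps^{-1/\nu+o(1)}\qquad(\eps\to0).
\]
The lower bound holds for the degree of every vertex of every $\eps$-accurate graph.
\end{itemize}
\end{thm}

The vectors $z$ that satisfy \eqref{eq.attain} for some proportions are those with $\kappa(z_1)<0<\kappa(z_k)$ and gaps at most $\delta_*$. Up to its boundary, this is a nonempty open subset of $\R^k$, and ii) covers almost all of it. For these values and large $n$, the least number of edges is $n\eps^{-1/\nu+o(1)}$.

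We first reduce the upper bounds to a rounding problem. Put $w_i=\kappa(z_i)$. The \emph{type} $t(v)\in\Z^{2k-1}$ of $v\in V_i$ lists, for each $j\ne i$, the number of edges from $V_j$ to $v$ and the number from $v$ to $V_j$. We call these the cross entries. The last entry is the in-degree minus the out-degree of $v$ within $V_i$. Let $\phi_i\in\R^{2k-1}$ have the corresponding entries
\[
\gamma(z_j-z_i),\quad-\gamma(z_i-z_j)\quad(j\ne i),\qquad\gamma(0).
\]
In terms of the errors $e_v=\mathrm y_v-z_i$, the steady-state equation at $v\in V_i$ is
\begin{equation}\label{eq.error}
\lambda_ve_v+\sum_{v'\sim v}\omega_{vv'}(e_v-e_{v'})=\ip{t(v)}{\phi_i}-w_i .
\end{equation}
Here $\lambda_v$ and $\omega_{vv'}=\omega_{v'v}$ are difference quotients of $\kappa$ and $\gamma$, taken to be $\sigma$ when the two arguments coincide. They all lie in $[\sigma,\Lambda]$.

\begin{defn}
The values $z$ admit \emph{$(Q,\eta)$-rounding} if for every $i$ and $x\in\R^{2k-1}$ there is $x'\in\Z^{2k-1}$ with $\|x'-x\|_\infty\le Q$ and $|\ip{x'-x}{\phi_i}|\le\eta$.
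\end{defn}

\begin{prop}\label{prop.round}
Under Assumption~\ref{as.lip}, fix a profile that satisfies \eqref{eq.attain} with all gaps less than $\delta_*$. There is a constant $C$ such that, for every sufficiently large integer $Q$, $(Q,\eta)$-rounding implies
\[
D\Big(C(\eta+Q^{-2k})\frac{\log Q}{Q}\Big)\le CQ .
\]
\end{prop}

\begin{proof}
All constants depend only on the profile, $\kappa$ and $\gamma$. Put $\eta'=\eta+Q^{-2k}$. We first build a \emph{block}, by which we mean a graph on $W=W_1\cup\cdots\cup W_k$ whose part sizes $n_i$ satisfy $|n_i-\pi_iL|\le2$ for some real $L\in[Q^{2k+1},2Q^{2k+1}]$.

\emph{Step 1: Edge counts.} For an array $x=(x_{ij})_{i\ne j}$, define the zero-sum vector $A(x)\in\R^k$ by
\[
A(x)_i=\sum_{j\ne i}\big(x_{ji}\gamma(z_j-z_i)-x_{ij}\gamma(z_i-z_j)\big).
\]
Both $\gamma(z_i-z_{i+1})$ and $\gamma(z_{i+1}-z_i)$ are positive. Nonnegative arrays can therefore transfer any amount in either direction between consecutive clusters, so every zero-sum vector is $A(x)$ for some $x\ge0$. Choose $x^1\ge0$ with $A(x^1)_i=\pi_iw_i$. By adding a nonnegative array to the all-ones array, choose also $x^0\ge1$ with $A(x^0)=0$.

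We will use $m_{ij}=\lfloor L(4Qx^0_{ij}+x^1_{ij})\rfloor$ edges from $W_i$ to $W_j$. Let $T_i\in\Z^{2k-1}$ have cross entries $m_{ji},m_{ij}$ and last entry zero. Then
\begin{equation}\label{eq.total}
\ip{T_i}{\phi_i}=A(m)_i=n_iw_i+O(1).
\end{equation}
The cross entries of $T_i/n_i$ are at least $3Q$ and are $O(Q)$.

\emph{Step 2: Types.} Fix $i$. Let $P_0=0$ and $P_{n_i}=T_i$, and for $0<l<n_i$ let $P_l$ be a $(Q,\eta)$-rounding of $lT_i/n_i$. Assign the type $P_l-P_{l-1}$ to the $l$th vertex of $W_i$. These types sum to $T_i$. Their cross entries are positive and $O(Q)$, and their last entries lie in $[-2Q,2Q]$. By \eqref{eq.total},
\begin{equation}\label{eq.residual}
|\ip{t(v)}{\phi_i}-w_i|\le2\eta+O(1/L)=O(\eta').
\end{equation}

\emph{Step 3: An expanding graph with these types.} We start from a random Cayley graph, as in \cite{Alon1994}. Identify $W_i$ with $\Z/n_i\Z$, draw $s_1,\ldots,s_Q$ independently and uniformly, and add all edges $(v,v+s_l)$. A loop or a repeated pair occurs with probability $O(Q^2/L)$. The nontrivial Laplacian eigenvalues are $2Q-2\sum_l\cos(2\pi fs_l/n_i)$ for $0<f<n_i$. By Hoeffding's inequality, each is less than $Q$ with probability at most $\exp(-Q/8)$. For large $Q$, some choice therefore gives an oriented graph with all these eigenvalues at least $Q$. In it, each $S\subseteq W_i$ has at least $\frac Q2\min(|S|,n_i-|S|)$ boundary edges. These edges contribute zero to every type.

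Next, for each ordered pair $(i,j)$, add a \emph{class} of edges from $W_i$ to $W_j$ by pairing half-edges arbitrarily. For $i\ne j$, the numbers of half-edges are the cross entries of the types. For $i=j$, a vertex with last entry $s$ gets $2Q$ outgoing and $2Q+s$ incoming half-edges. The totals agree in each class. We obtain a multigraph with the assigned types and maximum degree $\Delta=O(Q)$, in which each class has $\Omega(QL)$ edges.

Suppose that an edge $(v,v')$ of some class is a loop or has the same ends as another edge. Choose $(x,x')$ in the same class with neither end equal or adjacent to $v$ or $v'$. This is possible, since only $O(Q^2)$ edges are excluded. Replace the two edges by $(v,x')$ and $(x,v')$. Types and degrees are preserved, and no loop is created. If $(v,v')$ was a loop, the number of loops drops. Otherwise, the number of pairs of edges with the same ends drops. The process therefore ends in an oriented graph that still contains the Cayley graphs.

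We claim that, for a constant $c_0>0$,
\begin{equation}\label{eq.expand}
|\partial S|\ge c_0Q|S|\quad\text{whenever }|S|\le|W|/2 .
\end{equation}
Let $s=\sum_i\min(|S\cap W_i|,|W_i\setminus S|)$, so that $|\partial S|\ge Qs/2$. If $S$ contains at most half of each $W_i$, then $s=|S|$ and we are done. Otherwise, $S$ contains more than half of some $W_i$ and less than half of some $W_j$. All but at most $\Delta s$ of the $m_{ij}\ge QL$ edges from $W_i$ to $W_j$ then lie in $\partial S$. Hence $|\partial S|\ge\max(Qs/2,\,QL-\Delta s)=\Omega(QL)$, which proves \eqref{eq.expand}.

\emph{Step 4: The error in a block.} We use a level-set argument of the kind used for electrical flows on expanders \cite{Kelner2011}. By \eqref{eq.error} and \eqref{eq.residual}, at every vertex
\[
\Big|\sum_{v'\sim v}\omega_{vv'}(e_v-e_{v'})\Big|\le H,\qquad H=O(\eta'+\|e\|_\infty).
\]
Let $S=\{v:e_v\ge\theta\}$ satisfy $1\le|S|\le|W|/2$. Summing over $S$ gives $\sigma\sum_{\partial S}|e_v-e_{v'}|\le H|S|$. By \eqref{eq.expand}, at least half of the edges of $\partial S$ have $|e_v-e_{v'}|\le2H/(\sigma c_0Q)$. These edges have at least $c_0Q|S|/(2\Delta)$ distinct ends outside $S$. Lowering $\theta$ by $O(H/Q)$ thus multiplies $|S|$ by at least a fixed factor greater than one.

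Start from $\theta=\max e$. After $O(\log L)=O(\log Q)$ steps, $S$ contains more than half of $W$. The same argument applies to $-e$, and the two resulting sets intersect. Hence
\[
\max e-\min e=O(HQ^{-1}\log Q).
\]
Summing \eqref{eq.error} over $W$ and using \eqref{eq.total} gives $\sum_v\lambda_ve_v=O(1)$. A weighted mean of the errors is therefore $O(1/L)=O(\eta'/Q)$. It follows that $\|e\|_\infty=O\big((\eta'+\|e\|_\infty)Q^{-1}\log Q\big)$. For large $Q$, this yields
\begin{equation}\label{eq.block}
\|e\|_\infty=O(\eta'Q^{-1}\log Q).
\end{equation}

\emph{Step 5: Joining blocks.} Let $n\ge Q^{2k+1}$, $B=\lfloor n/Q^{2k+1}\rfloor$ and $L=n/B$. Split each $V_i$ into $B$ parts as evenly as possible, and build $B$ blocks on these parts. Each block is connected by \eqref{eq.expand}. Join consecutive blocks by a directed $4$-cycle that alternates between them and uses only vertices of $V_1$. The graph is now connected, and no degree has grown by more than four.

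Let $\bar y$ be the concatenation of the steady states of the separate blocks. Each vertex has equally many new incoming and outgoing edges, so the terms $\gamma(0)$ cancel. By \eqref{eq.block}, the joined graph has $\|\Phi(\bar y)\|_\infty=O(\eta'Q^{-1}\log Q)$. At a vertex where $\mathrm y-\bar y$ attains a positive maximum, monotonicity gives
\[
-\Phi(\bar y)_v=\Phi(\mathrm y)_v-\Phi(\bar y)_v\ge\sigma(\mathrm y_v-\bar y_v).
\]
A negative minimum is treated in the same way. Thus $\|\mathrm y-\bar y\|_\infty\le\|\Phi(\bar y)\|_\infty/\sigma$, and \eqref{eq.block} holds for the whole graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.approx}]
\emph{Part i).} Suppose that $D(\eps)$ is always finite. In an $\eps$-accurate graph, $\sum_v\kappa(\mathrm y_v)=0$ gives $|\sum_ir_iw_i|\le\Lambda\eps n$. Letting $n\to\infty$ and then $\eps\to0$ gives $\sum_i\pi_iw_i=0$.

Fix $i<k$. Since $w_1<\cdots<w_k$, we have $\sum_{j>i}\pi_jw_j>0$. For small $\eps$ and large $n$, the total input of $V_{i+1}\cup\cdots\cup V_k$ is therefore positive. Edges inside this set contribute zero, and edges leaving it contribute negatively. An edge entering it contributes at most $\gamma(z_i-z_{i+1}+2\eps)$, so this number is positive. Hence $z_{i+1}-z_i\le\delta_*$.

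Conversely, assume \eqref{eq.attain}. Rounding to the nearest integers is a $(Q,\eta)$-rounding with $\eta=\max_i\|\phi_i\|_1$ for every $Q\ge1$. If all gaps are less than $\delta_*$, Proposition~\ref{prop.round} gives $D(\eps)<\infty$. Otherwise, apply this case to the nearby values $(1-\theta)z_i+s(\theta)$, where $s(\theta)$ is the unique shift that restores the equality in \eqref{eq.attain}. By Assumption~\ref{as.lip}, $s(\theta)\to0$ as $\theta\downarrow0$.

\emph{Part ii), upper bound.} We discard the null set on which some gap equals $\delta_*$. If $\gamma-\gamma(0)$ is not odd, put $\psi_i=\phi_i$. If it is odd, then
\begin{equation}\label{eq.odd}
-\gamma(z_i-z_j)=\gamma(z_j-z_i)-2\gamma(0),
\end{equation}
and we obtain $\psi_i$ by deleting the entries $-\gamma(z_i-z_j)$ from $\phi_i$. In both cases $\psi_i\in\R^\nu$.

The entries of $\psi_i$ are linearly independent functions on $\{z_1<\cdots<z_k\}$. Indeed, the differences $z_j-z_i$ vary independently and $\gamma(0)\ne0$. A dependence would thus make $a\gamma(\zeta)+b\gamma(-\zeta)$ constant on an interval, and hence on $\R$, for some $(a,b)\ne(0,0)$. The odd part of $\gamma$ is nonzero, so $a=b$, and then $\gamma-\gamma(0)$ is odd. In that case the deletion forces $b=0$, a contradiction.

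Apply Theorem~\ref{thm.KM} to the nonconstant entries of $\psi_i/\gamma(0)$. An exact integer relation would give infinitely many solutions there. So for almost every $z$ and every $\tau>0$ there is $c_1>0$ with
\[
|\ip{t}{\psi_i}|>c_1\|t\|_\infty^{1-\nu-\tau}\quad\text{for all $i$ and }t\in\Z^\nu\setminus\{0\}.
\]
We pass to rounding by the classical transference argument \cite{Cassels1957}. For large $X$, the symmetric convex body
\[
\mathcal B=\{x:\|x\|_\infty\le X,\ |\ip{x}{\psi_i}|\le c_1X^{1-\nu-\tau}\}
\]
has volume $\Omega(X^{-\tau})$ and contains no nonzero integer point. Its successive minima are at least one, and by Minkowski's second theorem their product is $O(X^\tau)$. Hence $O(X^\tau)\mathcal B$ contains $\nu$ linearly independent integer vectors. Rounding coordinates in this basis, every point of $\R^\nu$ differs from an integer point by an element of $O(X^\tau)\mathcal B$.

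This gives $(Q,\eta)$-rounding with $Q=\Theta(X^{1+\tau})$ and $\eta=O(X^{1-\nu})$. In the odd case, we first round the deleted coordinates to the nearest integers. By \eqref{eq.odd}, a change of $O(1)$ in the other coordinates restores the inner product with $\phi_i$, and we then round those as above. Since $\nu\le2k-1$, Proposition~\ref{prop.round} gives degree $O(X^{1+\tau})$ and error $O(X^{-\nu-\tau}\log X)$. Taking $X=\eps^{-1/\nu}$ shows that $D(\eps)=O(\eps^{-(1+\tau)/\nu})$.

\emph{Part ii), lower bound.} Fix the differences between the values, and thereby $\psi_i$. Let $J$ be a bounded interval and $\tau>0$. At most $O(2^{l(\nu-1)})$ integer vectors with $\|t\|_\infty\le2^l$ have $\ip{t}{\psi_i}$ within distance one of $J$. This is because the other entries determine the coefficient of $\gamma(0)$ up to $O(1)$ choices. The points of $J$ within $2^{l(1-\nu-\tau)}$ of one of these numbers form a set of measure $O(2^{-l\tau})$, which is summable in $l$.

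Apply the Borel--Cantelli lemma and discard the countably many numbers $\ip{t}{\psi_i}$. For almost every $w\in\R$, there is then $c_2>0$ with
\begin{equation}\label{eq.BC}
|\ip{t}{\psi_i}-w|\ge c_2(1+\|t\|_\infty)^{1-\nu-\tau}\quad(t\in\Z^\nu).
\end{equation}
A common shift of all values leaves $\psi_i$ unchanged, and $w_i$ is a bi-Lipschitz function of the shift. By Fubini's theorem, for almost every $z$, \eqref{eq.BC} holds with $w=w_i$ for every $i$ and every rational $\tau>0$.

Let $v\in V_i$ have degree $\Delta_v$ in an $\eps$-accurate graph. Using \eqref{eq.odd} if necessary, $\ip{t(v)}{\phi_i}=\ip{t}{\psi_i}$ for an integer vector with $\|t\|_\infty\le2\Delta_v$. By \eqref{eq.error} and \eqref{eq.BC},
\[
c_2(1+2\Delta_v)^{1-\nu-\tau}\le\Lambda(1+2\Delta_v)\eps .
\]
Thus $1+2\Delta_v\ge(c_2/(\Lambda\eps))^{1/(\nu+\tau)}$. Letting $\tau\to0$ in the two bounds completes the proof.
\end{proof}

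\begin{exam}
Take $\kappa(z)=z$, five clusters, and attainable values outside the exceptional null sets. With the affine controller $\gamma(\zeta)=1+\zeta$, accuracy $\eps$ requires $\eps^{-1/5+o(1)}$ neighbors per agent. With $\gamma(\zeta)=1+2\zeta+\cos\zeta$, the number drops to $\eps^{-1/9+o(1)}$. The cosine term makes the two orientations of an edge arithmetically independent.
\end{exam}

\section{Conclusions}\label{sec.conclusion}

For output-strictly passive agents and clusters of at least $Ck$ agents each, conservation of the inputs is the only obstruction to homogeneous cluster synthesis, and $O(\sqrt k\,n)$ edges suffice. For a given scalar controller satisfying Assumption~\ref{as.lip}, approximate synthesis has one further obstruction, which is a bound on the gaps between consecutive values. In the analytic case we found the optimal degree exponent for almost all values.

We have not optimized the constants, and we do not know whether the factor $\sqrt k$ or the growth of the size threshold with $k$ is necessary. A criterion for exact synthesis with small clusters, where Example~\ref{ex.small} shows that other obstructions appear, remains open.

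\end{document}
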